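# SHARP ITERATION COMPLEXITY OF THE MODIFIED SELF-ADAPTIVE PROJECTION METHOD FOR LIPSCHITZ MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdullahi, Abubakar and Salihu added a safeguard with parameter $\mu$ to a self-adaptive conjugate gradient projection method and proved global convergence. We determine the worst-case iteration count of their method on convex constrained, $L$-Lipschitz monotone equations. Fix the backtracking and relaxation factors, let the line search constant be $\sigma\in(0,1)$, and let the regularization parameter be $r\in[0,1]$. From a feasible point within distance $R$ of a solution, reaching a sufficiently small residual $\varepsilon$ takes $\Theta(\Psi R^2/\varepsilon^2)$ iterations in the worst case, where $\Psi=1/(1-L+\sigma)$ for $L\le1$ and $\Psi=L^3(L-1+\sigma)/\sigma^2$ for $L\ge1$. The constants do not depend on $\mu\ge0$, so neither tuning nor removing the safeguard changes the order. As $\sigma\to0$, the factor $\Psi$ has order $1$, $\sigma^{-1}$ or $\sigma^{-2}$ according as $L<1$, $L=1$ or $L>1$. For $L>1$ and sufficiently small $r$ and $\sigma/L$, the same order is attained without constraints, in four variables, from an open set of initial points.

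**Mathematics Subject Classification.** 65K05, 90C52, 90C56, 90C60.

**Keywords.** Monotone equations, projection method, conjugate gradient, iteration complexity, lower bound.

## 1. Introduction

Derivative-free projection methods are widely used for large systems of the form

$$G(h)=0,\qquad h\in\Omega, \tag{1}$$

where $G:\mathbb R^n\to\mathbb R^n$ is monotone and $\Omega\subseteq\mathbb R^n$ is closed and convex. We write $\|\cdot\|$ for the Euclidean norm and $G_k=G(h_k)$.

**Definition 1.1.** The map $G$ is monotone if $(G(h)-G(h'))^T(h-h')\ge0$ for all $h,h'\in\mathbb R^n$.

Solodov and Svaiter [11] proposed to search along a direction $d_k$ for a point that defines a hyperplane separating $h_k$ from the solutions, and then to project onto that hyperplane. Zhang and Zhou [15] used spectral directions in this scheme, and Cheng [5] used Polak–Ribière–Polyak (PRP) directions. Self-adaptive three-term directions were studied by Wang *et al.* [12] and Abubakar *et al.* [2].

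Following an idea from [3], Abdullahi *et al.* [1] inserted a safeguard with parameter $\mu$ into the denominator of the self-adaptive direction. They proved that the resulting method, GMSCG, converges globally, but gave no rate. Their analysis uses the direction only through the properties

$$G_k^Td_k=-\|G_k\|^2,\qquad \|d_k\|\le(1+2/\mu)\|G_k\|. \tag{2}$$

For related projection methods, upper complexity bounds appear in [13], and convergence without Lipschitz continuity is treated in the recent paper [8]. For unconstrained equations, the extragradient method with step proportional to $1/L$ needs $O(L^2R^2/\varepsilon^2)$ iterations [7, 10], and slow rotations show that this is tight [6]. Anchoring reduces the count to $O(LR/\varepsilon)$ [14]. Examples that establish the sharpness of complexity bounds are also well known in minimization [4]. We know of no published lower bound that determines how the cost of GMSCG depends on $\mu$, $L$ and the line search constant $\sigma$.

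In this paper we find that dependence. Put

$$\Psi=\Psi(L,\sigma)=\begin{cases}\dfrac1{1-L+\sigma},&0<L\le1,\\[3mm] \dfrac{L^3(L-1+\sigma)}{\sigma^2},&L\ge1.\end{cases} \tag{3}$$

Let $\rho\in(0,1)$ be the backtracking factor and $\gamma\in(0,2)$ the relaxation factor. Suppose that $0<\sigma<1$, that $\mu\ge0$, and that the regularization parameter satisfies $0\le r\le1$. Let $N^*(\varepsilon)$ be the largest number of iterations needed to reach $\|G_k\|\le\varepsilon$, over all $L$-Lipschitz monotone problems (1) and all feasible initial points within distance $R$ of a solution. Theorems 3.4 and 4.1 give, for all sufficiently small $\varepsilon$,

$$\frac{\rho^2}{24\gamma}\,\frac{\Psi R^2}{\varepsilon^2}\ \le\ N^*(\varepsilon)\ \le\ 1+\frac{2304}{\rho^4\gamma(2-\gamma)}\,\frac{\Psi R^2}{\varepsilon^2}. \tag{4}$$

As usual in worst-case analysis, the hard problem depends on $\varepsilon$. It does not depend on $\mu$.

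The bounds show a phase transition at $L=1$, the reciprocal of the first trial step. The experiments on equations in [1] use $\sigma=10^{-6}$, for which $\Psi$ is about $2$ at $L=1/2$, equals $10^6$ at $L=1$, and is about $8\cdot10^{12}$ at $L=2$.

The slow behavior does not require a constraint or an exceptional initial point. For $L>1$ and small $r$ and $\sigma/L$, Theorem 4.2 constructs an unconstrained problem in $\mathbb R^4$ on which an open set of initial points attains the order in (4). Both lower bounds also cover the plain residual direction and the two-term and three-term PRP directions.

Section 2 describes the algorithm. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 examines the separate roles of the direction, the safeguard and the line search. Section 6 concludes.

## 2. Preliminaries and the algorithm

**Definition 2.1.** For $h\in\mathbb R^n$, $P_\Omega(h)$ is the point of $\Omega$ nearest to $h$. The map $P_\Omega$ is nonexpansive.

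We work in exact arithmetic under the following assumptions.

**Assumption 2.2.** *The map $G$ is monotone and $L$-Lipschitz on $\mathbb R^n$.*

**Assumption 2.3.** *The point $h_0$ lies in $\Omega$, and (1) has a solution $\bar h$ with $\|h_0-\bar h\|\le R$.*

For $k\ge1$ let

$$s_{k-1}=h_k-h_{k-1},\qquad v_{k-1}=G_k-G_{k-1}+rs_{k-1},$$

$$w_{k-1}=v_{k-1}+\Big(1+\max\Big\{0,-\frac{d_{k-1}^Tv_{k-1}}{\|d_{k-1}\|^2}\Big\}\Big)d_{k-1}.$$

The direction of [1] is $d_0=-G_0$ and

$$d_k=-G_k+\frac{(G_k^Tw_{k-1})d_{k-1}-(G_k^Td_{k-1})w_{k-1}}{\max\{\mu\|w_{k-1}\|\|d_{k-1}\|,\ d_{k-1}^Tw_{k-1}\}}. \tag{5}$$

The safeguard is *active* when the first entry of this maximum is strictly larger than the second. The choice $\mu=0$ removes it.

**Algorithm 1 (GMSCG [1]).** Choose $h_0\in\Omega$, $\rho\in(0,1)$, $\gamma\in(0,2)$, $\sigma\in(0,1)$, $\mu,r\ge0$ and $\varepsilon>0$. Set $k=0$.

**Step 1.** Stop if $\|G_k\|\le\varepsilon$.

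**Step 2.** Form $d_k$ by (5).

**Step 3.** Let $\alpha_k$ be the first of $1,\rho,\rho^2,\dots$ for which $z_k=h_k+\alpha_kd_k$ satisfies

$$-G(z_k)^Td_k\ge\sigma\alpha_k\|d_k\|^2. \tag{6}$$

**Step 4.** Set

$$h_{k+1}=P_\Omega[h_k-\gamma\eta_kG(z_k)],\qquad \eta_k=\frac{G(z_k)^T(h_k-z_k)}{\|G(z_k)\|^2}.$$

Increase $k$ by one and return to Step 1.

We denote the stopping index by $N$, and write

$$e_k=d_k+G_k,\qquad \ell_k=\eta_k\|G(z_k)\|.$$

Thus $e_k$ is the conjugate gradient correction, and $\ell_k$ is the distance from $h_k$ to the separating hyperplane.

**Lemma 2.4.** *For every $\mu\ge0$ the direction is well defined and $G_k^Te_k=0$. For $k\ge1$,*

$$\|e_k\|\le\frac{\|G_k\|\,\|v_{k-1}\|}{\|d_{k-1}\|}\le\frac{\|G_k\|\,\|v_{k-1}\|}{\|G_{k-1}\|}. \tag{7}$$

*Proof.* We use induction and omit the index $k-1$ on $d,v,w$. Orthogonality at index $k-1$ gives $\|d\|\ge\|G_{k-1}\|>0$. By the definition of $w$,

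$$d^Tw=\|d\|^2+\max\{d^Tv,0\}\ge\|d\|^2. \tag{8}$$

The numerator in (5) is orthogonal to $G_k$. It does not change when a multiple of $d$ is added to $w$, so we may replace $w$ there by the component $v_\perp$ of $v$ orthogonal to $d$. Its squared norm is then

$$(G_k^Tv_\perp)^2\|d\|^2+(G_k^Td)^2\|v_\perp\|^2\le\|G_k\|^2\|d\|^2\|v_\perp\|^2.$$

Together with (8), this proves (7). □

**Remark 2.5.** Lemma 2.4 implies

$$e_0=0,\qquad \|e_k\|\le\frac{\|G_k\|\,\|d_{k-1}\|\,\|v_{k-1}\|}{\|G_{k-1}\|^2}\quad(k\ge1). \tag{9}$$

Theorems 4.1 and 4.2 use nothing else about the direction. With $r=0$, condition (9) also holds for $d_k=-G_k$, for the PRP direction, and for the three-term PRP direction of [16].

## 3. Complexity result

Assumptions 2.2 and 2.3 hold throughout this section. Put $\Lambda=\max\{1,L\}$ and $\theta=|L-1|+\sigma$. We show that a small correction forces progress at the current iteration, while a large correction can only follow progress at the previous one.

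The first lemma is standard; compare [11] and [1, Lemmas 3.1–3.3].

**Lemma 3.1.** *The line search terminates, and*

$$\alpha_k\ge\min\Big\{1,\frac{\rho\|G_k\|^2}{(L+\sigma)\|d_k\|^2}\Big\},\qquad \|s_k\|\le\gamma\ell_k, \tag{10}$$

$$\|h_{k+1}-\bar h\|^2\le\|h_k-\bar h\|^2-\gamma(2-\gamma)\ell_k^2. \tag{11}$$

*Proof.* For $\alpha>0$, Lipschitz continuity gives

$$-G(h_k+\alpha d_k)^Td_k\ge\|G_k\|^2-L\alpha\|d_k\|^2. \tag{12}$$

Hence every $\alpha\le\|G_k\|^2/((L+\sigma)\|d_k\|^2)$ passes (6), which proves the bound on $\alpha_k$. The bound on $s_k$ follows from $h_k\in\Omega$ and nonexpansiveness.

By monotonicity, $G(z_k)^T(h_k-\bar h)\ge G(z_k)^T(h_k-z_k)=\eta_k\|G(z_k)\|^2$. Expanding $\|h_k-\gamma\eta_kG(z_k)-\bar h\|^2$ now gives (11). □

**Lemma 3.2.** *If $\|e_k\|^2\le\dfrac{\theta}{4\Lambda}\|G_k\|^2$, then $\ell_k^2\ge\dfrac{\rho^4}{1152\,\Psi}\|G_k\|^2$.*

*Proof.* The inequalities we use are homogeneous, so assume $\|G_k\|=1$. Omit the index on $d,e,\alpha,\ell$, and put $g=G(z_k)$ and $q=-g^Td$. Then

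$$\ell=\alpha q/\|g\|,\qquad q\ge\sigma\alpha,\qquad \|d\|^2=1+\|e\|^2\le3/2.$$

By (10), $\alpha\ge\rho/(3\Lambda)$.

Since $G_k=e-d$, we have $\|g\|^2=\|g-G_k\|^2-1+2q+2g^Te$. Using $\|g-G_k\|\le L\alpha\|d\|$ and $2g^Te\le\frac12\|g\|^2+2\|e\|^2$, we obtain

$$\|g\|^2\le2(L^2\alpha^2-1)+4q+2(L^2\alpha^2+2)\|e\|^2. \tag{13}$$

*Case $L\le1$.* Inequality (12) gives $q\ge1-L\alpha-\|e\|^2$. Adding $q\ge\sigma\alpha$ and using $\theta\le2$, we get

$$2q\ge1-(L-\sigma)\alpha-\theta/4\ge\min\{1,\theta\}-\theta/4\ge\theta/4.$$

Thus $\|e\|^2\le2q$, and (13) yields $\|g\|^2\le16q$. Consequently $\ell^2\ge\alpha^2q/16\ge\rho^2\theta/1152$, where $\theta=1/\Psi$.

*Case $L>1$.* Here $L^2\alpha^2-1\le\alpha^2(L^2-1)\le2\alpha^2L\theta$. So (13) gives $\|g\|^2\le4q+\frac92\alpha^2L\theta+\theta/L$. Since $q\ge\sigma\alpha$ and $\sigma\le\theta$,

$$\frac1{\ell^2}\le\frac4{\sigma\alpha^3}+\frac{9L\theta}{2\sigma^2\alpha^2}+\frac{\theta}{L\sigma^2\alpha^4}\le\Big(108+\frac{81}2+81\Big)\frac{L^3\theta}{\rho^4\sigma^2}\le\frac{230\,\Psi}{\rho^4}.\qquad\square$$

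**Lemma 3.3.** *If $r\le1$, then for $1\le k<N$,*

$$\max\Big\{\frac{\ell_{k-1}^2}{\|G_{k-1}\|^2},\frac{\ell_k^2}{\|G_k\|^2}\Big\}\ge\frac{\rho^4}{1152\,\Psi}.$$

*Proof.* If the hypothesis of Lemma 3.2 holds at index $k$, we are done. Otherwise, use

$$\|v_{k-1}\|\le(L+r)\gamma\ell_{k-1}\le4\Lambda\ell_{k-1} \tag{14}$$

in (7). This gives $\ell_{k-1}^2/\|G_{k-1}\|^2>\theta/(64\Lambda^3)$. Finally, $\theta/\Lambda^3\ge1/\Psi$ by (3) and $\theta\ge\sigma$. □

**Theorem 3.4.** *Let Assumptions 2.2 and 2.3 hold, with $0<\sigma<1$ and $0\le r\le1$. For every $\mu\ge0$ and $\varepsilon>0$, Algorithm 1 stops with*

$$N\le1+\frac{2304}{\rho^4\gamma(2-\gamma)}\,\frac{\Psi R^2}{\varepsilon^2}.$$

*Proof.* Group the iterations before stopping into disjoint consecutive pairs. By Lemma 3.3 and (11), each pair lowers $\|h_k-\bar h\|^2$ by at least $\gamma(2-\gamma)\rho^4\varepsilon^2/(1152\Psi)$. The total decrease is at most $R^2$. □

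## 4. Worst-case examples

Both examples use the same rescaling. Let $\bar\alpha=1$ if $L\le\sqrt2$. Otherwise let $\bar\alpha$ be the smallest of $1,\rho,\rho^2,\dots$ with $\bar\alpha L\ge\sqrt2$. In both cases

$$\bar\alpha\le\frac{\sqrt2}{\rho L}. \tag{15}$$

Put $\nu=\bar\alpha\sigma$ and $K=R/(\bar\alpha\varepsilon)$. Given a monotone, $\bar\alpha L$-Lipschitz map $F$, define

$$G(h)=\varepsilon F\big(h/(\bar\alpha\varepsilon)\big).$$

Then $G$ satisfies Assumption 2.2.

Measure points in units of $\bar\alpha\varepsilon$ and directions in units of $\varepsilon$. In these units the map is $F$, the tolerance is $1$, and the radius $R$ becomes $K$. Step 4 keeps its form, and (9) holds with $\bar\alpha r$ in place of $r$. The trial steps become $\beta=\rho^j/\bar\alpha$, $j\ge0$, and (6) becomes

$$-F(h_k+\beta d_k)^Td_k\ge\nu\beta\|d_k\|^2. \tag{16}$$

By monotonicity, the left side is nonincreasing in $\beta$. The search therefore selects $\beta=1$ provided that $\beta=1$ passes and, when $\bar\alpha<1$, that $\beta=1/\rho$ fails. The proofs below use these units, with $F_k=F(h_k)$.

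### 4.1. A linear example for all parameters

**Theorem 4.1.** *Fix $L,R>0$, $\sigma,\rho\in(0,1)$, $\gamma\in(0,2)$ and $r\ge0$. For every sufficiently small $\varepsilon$ there are a linear map $G$ on $\mathbb R^3$, a line $\Omega$ and a point $h_0$, satisfying Assumptions 2.2 and 2.3, on which*

$$N\ge\frac{\rho^2}{24\gamma}\,\frac{\Psi R^2}{\varepsilon^2}.$$

*The same problem works for every $\mu\ge0$, and for any directions satisfying (9).*

*Proof.* Let $q_0=\max\{\nu,1-\bar\alpha^2L^2\}\in(0,1)$, so that $(1-q_0)^2<\bar\alpha^2L^2$. We first check that

$$V:=\frac{\bar\alpha^2L^2-1+2q_0}{\bar\alpha^2q_0^2}\ge\frac{\rho^2\Psi}4. \tag{17}$$

- If $L\le1$, then $V\ge1/q_0\ge\Psi/2$.
- If $1<L\le\sqrt2$, then $V\ge2(L-1+\sigma)/\sigma^2\ge\Psi/2$.
- If $L>\sqrt2$, then (15) gives $V\ge L^2/(2\bar\alpha^2\sigma^2)\ge\rho^2L^4/(4\sigma^2)\ge\rho^2\Psi/4$.

Fix $q\in(q_0,1)$ close to $q_0$, and $\tau>0$ with $\tau^2$ slightly below $\bar\alpha^2L^2-(1-q)^2$. Then $(q^2+\tau^2)/(\bar\alpha q)^2$ is as close to $V$ as we wish. If $\bar\alpha<1$, then $q_0=\nu$, and we also require $q<\nu+1-\rho$.

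Put $a=1-q$, $\delta=2/K$, and

$$F(h)=Ah,\qquad A=\begin{pmatrix}a\delta^2&(2a-1)\delta&0\\ \delta&a&-\tau\\ 0&\tau&a\end{pmatrix},\qquad \Omega=\mathbb R\times\{0\}^2,\qquad h_0=(K,0,0).$$

The map is monotone because $x^TAx=a[(\delta x_1+x_2)^2+x_3^2]$. As $\delta\to0$, $\|A\|$ tends to $\sqrt{a^2+\tau^2}<\bar\alpha L$. The origin is a solution.

Write $h_k=(\xi_k,0,0)$. We prove by induction, for small $\delta$, that $\xi_k>0$ and $\|e_k\|\le\sqrt\delta\,\|F_k\|$. This holds for $k=0$. All error terms below refer to $\delta\to0$ and are uniform in $k$.

The induction hypothesis gives $d_k=-\xi_k\delta\,[(0,1,0)+o(1)]$. For $\beta\in\{1,1/\rho\}$ it follows that

$$-F(h_k+\beta d_k)^Td_k=(1-a\beta+o(1))\|d_k\|^2.$$

Hence $\beta=1$ passes (16), since $q>\nu$. If $\bar\alpha<1$, then $\beta=1/\rho$ fails, since $\rho<a+\nu$. Thus $z_k=h_k+d_k$.

The first row of $A$ is $O(\delta)$, so

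$$F(z_k)=\xi_k\delta\,\big(\delta(q+o(1)),\ q+o(1),\ -\tau+o(1)\big),\qquad \eta_k=\frac q{q^2+\tau^2}+o(1).$$

Projection onto $\Omega$ gives

$$\xi_{k+1}=\xi_k\Big[1-\gamma\delta^2\Big(\frac{q^2}{q^2+\tau^2}+o(1)\Big)\Big]. \tag{18}$$

In particular $\xi_{k+1}>0$ and $\|v_k\|=O(\xi_k\delta^2)$. By (9), $\|e_{k+1}\|=O(\delta)\|F_{k+1}\|$, which completes the induction.

As long as $\xi_k>K/2$, we have $\|F_k\|\ge\delta\xi_k>1$. Therefore (18) implies

$$N\ge(\ln2-o(1))\frac{q^2+\tau^2}{\gamma q^2\delta^2}=\frac{\ln2-o(1)}{4\gamma}\cdot\frac{q^2+\tau^2}{\bar\alpha^2q^2}\cdot\frac{R^2}{\varepsilon^2}.$$

The theorem follows from (17) and $(\ln2)/16>1/24$. □

### 4.2. An unconstrained example with an open set of slow initial points

In the linear example, the projection onto $\Omega$ undoes almost all of each step. Without a constraint we need another mechanism, and we use two planar blocks.

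The second block is a rotation inside a disc and is almost radial on a surrounding annulus. From the annulus, the trial point lands in the disc, where the residual is almost orthogonal to the search direction. The test (6) barely passes, and the step is very short. The first block is a slow rotation, as in [6]. The two blocks interact through the common multiplier $\eta_k$, and this keeps the second block in the annulus until the first has decayed by a fixed fraction.

**Theorem 4.2.** *Let $L>1$, $\sigma,\rho\in(0,1)$, $\gamma\in(0,2)$ and $0\le r\le(1-\rho)/120$. There are $c>0$, depending only on $\rho$, and $\sigma_0>0$, depending only on $\rho$, $\gamma$ and $\min\{L,\sqrt2\}$, with the following property.*

*If $\sigma/L\le\sigma_0$ and $0<\varepsilon\le(1-\rho)R/500$, then there are a monotone $L$-Lipschitz map $G$ on $\Omega=\mathbb R^4$, with the origin as its only zero, and a nonempty open set $U\subset\{\|h\|<R\}$ such that*

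$$N\ge\frac c{\gamma(2-\gamma)}\,\frac{\Psi R^2}{\varepsilon^2}\qquad\text{for every }h_0\in U.$$

*The same $G$ and $U$ work for every $\mu\ge0$, and for any directions satisfying (9).*

In this range the bound matches Theorem 3.4 in its dependence on $\gamma$ as well.

*Proof.* **Step 1: the map.** Define

$$\zeta=\min\{L,\sqrt2\}-1,\quad \lambda=1+\frac\zeta2,\quad \kappa=\frac{1-\rho}{20},\quad D=\frac{12}\kappa,\quad b_0=\frac{\sqrt\zeta}{(D+2)^2},$$

$$q^*=(1+10\kappa)\lambda^2\nu,\qquad X=\frac K2,\qquad \omega=\frac{\sqrt{(1-\gamma/2)q^*}}X.$$

Then $D\ge240$ and $q^*\le3\nu$. The assumption on $\varepsilon$ gives $X\ge D+2$.

By (15), we can make $\nu$ as small as needed by the choice of $\sigma_0$. All error terms below refer to $\nu\to0$ with $\rho,\gamma,\zeta$ fixed. They are uniform in $X$, $k$, $r$, the initial point and the directions.

For $\xi\ge0$ write $u=\xi-D$ and $\Xi(\xi)=6(u-1)-3\kappa$. Fix a smooth function $b_1$, supported in $1/2\le u\le2$, such that

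$$b_0\xi^2b_1(\xi)=\frac\gamma2+\Xi(\xi)\qquad\text{for }1\le u\le1+\kappa. \tag{19}$$

On this interval $\Xi$ increases from $-3\kappa$ to $3\kappa$. With $t_+=\max\{t,0\}$, set

$$b(\xi)=b_0(1-u_+^2)_++q^*b_1(\xi).$$

Identify $\mathbb R^4$ with $\mathbb C^2$, equipped with the real inner product $\langle\cdot,\cdot\rangle$. Define

$$F(x,y)=(i\omega x,\ H(y)),\qquad H(y)=\lambda(|y|-D)_+\frac y{|y|}+i\,b(|y|)\,y,\qquad H(0)=0.$$

The only zero of $F$ is the origin. For $|y|\le D$, the map $F$ equals the skew-symmetric linear map $J(x,y)=(i\omega x,ib_0y)$.

**Step 2: monotonicity and the Lipschitz constant.** The map $H$ is locally Lipschitz, so it suffices to check its Jacobian almost everywhere. For $|y|<D$ the Jacobian is skew-symmetric with norm $b_0<1$. For $\xi=|y|>D$, in the radial and tangential frame, it is

$$\begin{pmatrix}\lambda&-b\\ b+\xi b'&\lambda u/\xi\end{pmatrix}.$$

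Its symmetric part is positive semidefinite exactly when $(\xi b')^2\le4\lambda^2u/\xi$.

First omit the term $q^*b_1$. For $0<u<1$ the condition follows from $b_0^2\xi^3u<1$, and for $u>1$ its left side is zero. The slack is bounded away from zero on $1/2\le u\le2$. Hence the condition persists when $q^*b_1$ is added and $\nu$ is small.

For $u>2$ the matrix is diagonal with norm $\lambda$. For $0<u<2$ and small $\nu$, its entries are bounded in absolute value by those of

$$\begin{pmatrix}\lambda&\sqrt\zeta/2\\ \sqrt\zeta/2&1/2\end{pmatrix}.$$

The norm of this matrix is at most $\lambda+(\zeta/4)/(\lambda-\frac12)\le1+\zeta$. Since $\omega=O(\sqrt\nu)$, the map $F$ is monotone, with Lipschitz constant at most $1+\zeta\le\bar\alpha L$.

**Step 3: the induction.** In the rescaled units, let

$$U=\big\{(x,y):\ (1-\kappa/2)X^2<|x|^2<X^2,\quad D+1<|y|<D+1+\kappa\big\}.$$

Its points have norm less than $K$. Write $h_k=(x_k,y_k)$ and $u_k=|y_k|-D$. The conditions

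$$|x_k|\le X,\qquad 1\le u_k\le1+\kappa,\qquad b_0(D+2)\|e_k\|\le\kappa q^* \tag{20}$$

hold at $k=0$. They imply $\|F_k\|\ge\lambda u_k>1$, so the algorithm does not stop at index $k$.

Assume (20), and assume also that $\pi_k:=|x_k|^2/X^2\ge1-\kappa$. In Steps 4–6 we prove (20) at index $k+1$.

**Step 4: the line search selects $\beta=1$.** We have $\omega|x_k|=O(\sqrt\nu)$, $b(|y_k|)=O(\nu)$ and $\|e_k\|=O(\nu)$. Therefore $\|F_k\|$ and $\|d_k\|$ both equal $\lambda u_k+o(1)$. The second block of $z=h_k+d_k$ is

$$z_y=\Big(D-\frac{\zeta u_k}2\Big)\frac{y_k}{|y_k|}+O(\nu). \tag{21}$$

Thus $D-1<|z_y|<D$, and $g:=F(z)=Jz$.

Put $q_k=-\langle g,d_k\rangle$. Skew-symmetry gives

$$q_k=-\langle Jh_k,d_k\rangle=\langle Jh_k,F_k\rangle-\langle Jh_k,e_k\rangle.$$

By (19),

$$\langle Jh_k,F_k\rangle=q^*\big[(1-\gamma/2)\pi_k+\gamma/2+\Xi(|y_k|)\big].$$

Also $\|Jh_k\|\le b_0(D+2)$ for small $\nu$, so $|\langle Jh_k,e_k\rangle|\le\kappa q^*$. Hence

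$$1+\Xi(|y_k|)-2\kappa\ \le\ \frac{q_k}{q^*}\ \le\ 1+\Xi(|y_k|)+\kappa. \tag{22}$$

In particular $1-5\kappa\le q_k/q^*\le1+4\kappa$. Our choice of $\kappa$ ensures that

$$(1-5\kappa)(1+10\kappa)>(1+\kappa)^2,\qquad (1+4\kappa)(1+10\kappa)<1/\rho.$$

For small $\nu$ we conclude that $\nu\|d_k\|^2<q_k<\nu\|d_k\|^2/\rho$. So $\beta=1$ passes (16), and by monotonicity $\beta=1/\rho$ fails.

It follows that $z_k=z$ and $s_k=-\gamma\eta_kg$, where

$$\eta_k=\frac{q_k}{\|g\|^2}=O(\nu),\qquad \|g\|\ge b_0(D-1),\qquad q_k\le1.2\,q^*. \tag{23}$$

**Step 5: the second block stays in the annulus.** The first block of $g$ is $g_x=i\omega x_k+\omega^2x_k+O(\omega\nu)$. Therefore $|g_x|^2=O(\nu)$ and

$$\langle g_x,x_k\rangle=\omega^2|x_k|^2+O(\nu^{3/2})=(1-\gamma/2)q^*(\pi_k+o(1)).$$

Consequently

$$|x_{k+1}|^2-|x_k|^2=-\gamma(2-\gamma)\eta_kq^*(\pi_k+o(1))<0. \tag{24}$$

Since $\langle g,z_k\rangle=0$, we have $\langle g,h_k\rangle=q_k$. This gives the identity

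$$\|h_{k+1}\|^2-\|h_k\|^2=-\gamma(2-\gamma)\eta_kq_k.$$

Subtracting (24), we obtain

$$|y_{k+1}|^2-|y_k|^2=\gamma(2-\gamma)\eta_kq^*\Big(\pi_k-\frac{q_k}{q^*}+o(1)\Big). \tag{25}$$

If $\Xi(|y_k|)\ge5\kappa/2$, then (22) gives $\pi_k-q_k/q^*\le-\kappa/2$, so $|y_k|$ decreases. If $\Xi(|y_k|)\le-5\kappa/2$, then $\pi_k-q_k/q^*\ge\kappa/2$, so $|y_k|$ increases. The radius therefore moves into the annulus near either boundary circle. As $\|s_k\|=O(\nu)$, we conclude that $1\le u_{k+1}\le1+\kappa$.

**Step 6: the correction stays small.** By (21), the displacement $y_{k+1}-y_k=-\gamma\eta_kib_0z_y$ is tangential up to a relative error $o(1)$. Hence $|y_{k+1}|-|y_k|=o(\|s_k\|)$.

On the annulus, $H(y)=\varphi(|y|)y$ with $\varphi(\xi)=\lambda u/\xi+ib(\xi)$. There $\varphi$ is uniformly Lipschitz and $|\varphi|\le1.3/D+o(1)$. Since $\omega=o(1)$, it follows that

$$\|F_{k+1}-F_k\|\le\frac2D\|s_k\|.$$

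Condition (9) now gives $\|e_{k+1}\|\le(1+o(1))(2/D+r)\|s_k\|$. By (23),

$$b_0(D+2)\|s_k\|\le2.4\,\frac{D+2}{D-1}\,q^*\le2.5\,q^*.$$

Because $2/D=\kappa/6$ and $r\le\kappa/6$, we get $b_0(D+2)\|e_{k+1}\|\le\kappa q^*$. This proves (20) at index $k+1$.

**Step 7: counting iterations.** The algorithm cannot stop before $|x_k|^2$ has fallen by $\kappa X^2/2$. By (23) and (24), each of these iterations lowers it by at most $\gamma(2-\gamma)\nu^2/b_0^2$. Therefore

$$N\ge\frac{\kappa X^2b_0^2}{2\gamma(2-\gamma)\nu^2}=\frac{\kappa}{8(D+2)^4\gamma(2-\gamma)}\cdot\frac{\zeta}{\bar\alpha^4\sigma^2}\cdot\frac{R^2}{\varepsilon^2}.$$

We may assume $\sigma_0\le\zeta$. Since $(L-1)/L\le3\zeta$, we then have $\Psi\le4\zeta L^4/\sigma^2$. By (15), $\zeta/(\bar\alpha^4\sigma^2)\ge\rho^4\Psi/16$. The theorem holds with $c=\kappa\rho^4/(128(D+2)^4)$. □

## 5. Application to the design of the method

We first show that Theorem 3.4 cannot be derived from the properties (2). Those properties permit a cost of order $\sigma^{-2}$ even for some $L<1$, where GMSCG has a bound independent of $\sigma$.

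**Proposition 5.1.** *Let $\mu>0$, $M=1+\mu^{-2}$, $L>1/M$ and $2\sigma M<1$. For all sufficiently small $\varepsilon$ there are a problem satisfying Assumptions 2.2 and 2.3, and directions satisfying (2), for which Steps 1, 3 and 4 give*

$$N\ge\frac{M-1}{24\gamma M^3}\,\frac{R^2}{\sigma^2\varepsilon^2}.$$

*Proof.* Rescale as in Section 4, but with $\bar\alpha=1$. Define $\Omega$, $h_0$ and $\delta$ as in the proof of Theorem 4.1. Put $q=2\sigma M$, $a=(1-q)/M$ and

$$A=\begin{pmatrix}aM\delta^2&(2a-1)\delta&2a\delta/\mu\\ \delta&a&0\\ 0&0&a\end{pmatrix}.$$

Then $x^TAx=a[(\delta x_1+x_2)^2+(\delta x_1/\mu+x_3)^2]\ge0$, and $\|A\|\to a<L$.

At $h_k=(\xi_k,0,0)$ choose $d_k=-Ah_k-(0,0,\xi_k\delta/\mu)$. This direction satisfies (2), and

$$A(h_k+d_k)=\xi_k\delta\,\big(\delta(q+o(1)),\ 1-a+o(1),\ -a/\mu\big).$$

The unit step passes (16), because the ratio of its left side to $\|d_k\|^2$ tends to $q/M=2\sigma$. Thus (18) holds with $q^2+\tau^2$ replaced by $(1-a)^2+a^2/\mu^2$. This quantity is at least $(M-1)/M$. Counting iterations as in Theorem 4.1 finishes the proof. □

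For the value $\mu=0.56$ used in [1], the proposition applies to every $L\ge0.24$. GMSCG avoids this behavior below $L=1$ because of (8), which comes from the definition of $w_{k-1}$ and holds without the safeguard.

The next result shows when the safeguard can act at all. Its first part covers both values, $0.56$ and $0.02$, used in [1].

**Proposition 5.2.** *If $\mu\le1/\sqrt2$ and $\|G_k+rs_{k-1}\|\le\|G_{k-1}\|$, then the safeguard is inactive at iteration $k$. In particular, for $r=0$ and $\mu\le1/\sqrt2$, GMSCG coincides with the unsafeguarded method until the residual norm first increases. The constant $1/\sqrt2$ in the first statement cannot be increased.*

*Proof.* Normalize $\|G_{k-1}\|=1$ and put $p=G_k+rs_{k-1}$. Let $\vartheta$ be the angle between $d_{k-1}$ and $-G_{k-1}$, so that $\|d_{k-1}\|=\sec\vartheta$. Decompose vectors along and orthogonally to $d_{k-1}$. By (8), the vector $w=w_{k-1}$ satisfies

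$$w_\parallel\ge\sec\vartheta+\cos\vartheta+p_\parallel,\qquad \|w_\perp\|\le\|p_\perp\|+\sin\vartheta.$$

Therefore

$$w_\parallel-\|w_\perp\|\ge(\sec\vartheta+2\cos\vartheta)-(\cos\vartheta+\sin\vartheta)-\sqrt2\|p\|\ge2\sqrt2-\sqrt2-\sqrt2=0.$$

This says that $d_{k-1}^Tw\ge\|w\|\|d_{k-1}\|/\sqrt2$, so the safeguard is inactive.

For sharpness, let $G$ act on $\Omega=\mathbb R^2$ by applying $t\mapsto\max\{-1,\min\{1,10t\}\}$ to each coordinate. Take $r=0$, $\gamma=1.8$, $\sigma\le1/2$, $\varepsilon\le1$ and $h_0=(T,1.2)$ with $T$ large.

Suppose that the safeguard stays inactive. While the first coordinate exceeds $3$, induction shows that the second coordinate alternates between $1.2$ and $-0.6$, and that

$$G(z_k)=G_k=(1,(-1)^k),\qquad \alpha_k=\eta_k=1,\qquad d_k=-G_k-c_kG_{k+1},$$

where

$$c_0=0,\qquad c_{k+1}=\frac{1+c_k}{2-c_k+c_k^2}.$$

Since $1-c_{k+1}=(1-c_k)^2/(2-c_k+c_k^2)$, the sequence $c_k$ increases to $1$. Moreover $w_k=-2G_k+(1-c_k)G_{k+1}$. The cosine of the angle between $w_k$ and $d_k$ thus tends to $1/\sqrt2$. If $\mu>1/\sqrt2$ and $T$ is large enough, the safeguard must become active while the residual norm is still constant. □

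**Remark 5.3.** The large factor in (4) is due to the test (6). Replace it by the relative test

$$-G(z_k)^Td_k\ge\tfrac12\|G_k\|^2,$$

of the kind used by Iusem and Svaiter [9], and let $r\le1$.

If $\|e_k\|\le\|G_k\|$, then (12) gives $\alpha_k\ge\rho/(4\Lambda)$. Also $\|G(z_k)\|\le(1+\sqrt2L\alpha_k)\|G_k\|$, so $\ell_k\ge\rho\|G_k\|/(11\Lambda)$. If $\|e_k\|>\|G_k\|$, then (7) and (14) give $\ell_{k-1}\ge\|G_{k-1}\|/(4\Lambda)$. Pairing iterations as in Theorem 3.4 yields

$$N\le1+\frac{242\max\{1,L\}^2}{\rho^2\gamma(2-\gamma)}\,\frac{R^2}{\varepsilon^2}$$

for every $\mu\ge0$. For $L\ge2$ this improves (4) by a factor of order $(L/\sigma)^2$, and it requires no knowledge of $L$.

## 6. Conclusions

For $0<\sigma<1$, $0\le r\le1$ and small tolerances, the worst-case iteration count of GMSCG on Lipschitz monotone equations has order $\Psi(L,\sigma)R^2/\varepsilon^2$, with constants depending only on $\rho$ and $\gamma$. No choice of the safeguard parameter improves this order. For $L>1$ and small $r$ and $\sigma/L$, the order is attained without constraints on an open set of initial points. A change in the line search test removes the dependence on $\sigma$ and lowers the power of $L$ from four to two.

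We have not optimized the numerical constants. Our lower bound for $L\le1$ uses a constraint, and we leave open whether the order $\sigma^{-1}$ at $L=1$ persists when $\Omega=\mathbb R^n$.

## References

[1] M. Abdullahi, A.B. Abubakar and S.B. Salihu, Global convergence *via* modified self-adaptive approach for solving constrained monotone nonlinear equations with application to signal recovery problems. *RAIRO-Oper. Res.* **57** (2023) 2561–2584.

[2] A.B. Abubakar, P. Kumam, A.M. Awwal and P. Thounthong, A modified self-adaptive conjugate gradient method for solving convex constrained monotone nonlinear equations for signal recovery problems. *Mathematics* **7** (2019) 693.

[3] A.B. Abubakar, P. Kumam, H. Mohammad, A.M. Awwal and K. Sitthithakerngkiet, A modified Fletcher–Reeves conjugate gradient method for monotone nonlinear equations with some applications. *Mathematics* **7** (2019) 745.

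[4] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* **20** (2010) 2833–2852.

[5] W. Cheng, A PRP type method for systems of monotone equations. *Math. Comput. Model.* **50** (2009) 15–20.

[6] N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, in *Proc. COLT* (2020). arXiv:2002.00057.

[7] E. Gorbunov, N. Loizou and G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, in *Proc. AISTATS* (2022). arXiv:2110.04261.

[8] K. Hamiss, M. Alshahrani and M.N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. Preprint arXiv:2605.15570 (2026).

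[9] A.N. Iusem and B.F. Svaiter, A variant of Korpelevich's method for variational inequalities with a new search strategy. *Optimization* **42** (1997) 309–321.

[10] R.D.C. Monteiro and B.F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.* **20** (2010) 2755–2787.

[11] M.V. Solodov and B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*. Springer (1998) 355–369.

[12] X.Y. Wang, S.J. Li and X.P. Kou, A self-adaptive three-term conjugate gradient method for monotone nonlinear equations with convex constraints. *Calcolo* **53** (2016) 133–145.

[13] J. Yin, J. Jian, X. Jiang and X. Wu, A family of inertial-relaxed DFPM-based algorithms for solving large-scale monotone nonlinear equations with application to sparse signal restoration. *J. Comput. Appl. Math.* **419** (2023) 114674.

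[14] T. Yoon and E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, in *Proc. ICML* (2021).

[15] L. Zhang and W. Zhou, Spectral gradient projection method for solving nonlinear monotone equations. *J. Comput. Appl. Math.* **196** (2006) 478–484.

[16] L. Zhang, W. Zhou and D.-H. Li, A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.* **26** (2006) 629–640.
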